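# Symmetry Testing with Ordinal Patterns of Growing Length: Sharp Thresholds and Pivotal Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betken, Micali and Ruiz Marín (2026) test symmetries of a time series through its ordinal patterns of a fixed length $d$ and obtain a generalized chi-squared null law. For a class of polynomially mixing processes, we determine how fast $d$ may grow with the sample size $n$. For time reversal, reflection and their joint action, the approximation holds up to $d!=n^{2-\delta}$ and fails beyond $n^{2+\delta}$. For the first two we find the exact threshold and the limit law at the threshold. Below it the limit is normal and requires no long-run covariance estimate. A trimmed statistic extends this to every partition without singleton classes. We deduce a pivotal test of time reversibility that is consistent against every irreversible ergodic process.

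## 1 Introduction

A stationary series is time reversible if its law does not reveal the direction in which it is read. Gaussian series have this property, and centered ones are also invariant under a change of sign. Evidence against such a symmetry therefore rules out whole families of models.

The ordinal patterns of Bandt and Pompe (2002) turn these symmetries into statements about a finite distribution. Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary and almost surely free of ties. Write $\Pi(\mathbf x)\in\mathcal S_d$ for the rank vector of $\mathbf x\in\mathbb R^d$, and set
$$Y_t=\Pi(X_t,\dots,X_{t+d-1}),\qquad p(\pi)=\mathbb P(Y_t=\pi),\qquad \kappa_d=\sum_{\pi\in\mathcal S_d}p(\pi)^2 .$$
The number $\kappa_d$ is the symbolic correlation integral. Let $\mathcal G$ be a partition of $\mathcal S_d$. Throughout, every class has at least two elements. The testing problem is
$$\mathcal H_0:\ p\text{ is constant on every }G\in\mathcal G,\qquad \mathcal H_1:\ \mathcal H_0\text{ fails}.$$
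Put $\pi^{\rm rev}=(\pi_d,\dots,\pi_1)$ and $\pi^{\rm ref}=(d+1-\pi_1,\dots,d+1-\pi_d)$. The main examples are the partitions $\mathcal G^{\rm rev}$, $\mathcal G^{\rm ref}$ and $\mathcal G^{\rm sym}$ into the orbits of reversal, of reflection, and of the group they generate.

Betken, Micali and Ruiz Marín (2026), henceforth BMR, introduced this framework and a statistic $\hat D_2(\mathcal G)$. Their main result, Theorem 1, gives its null limit for fixed $d$. That limit involves a long-run covariance matrix, which has to be estimated. Moreover, no fixed $d$ detects all alternatives. The process $X_t=\frac12X_{t-d}+\varepsilon_t$ with Laplace innovations is irreversible (Weiss, 1975), yet any $d$ consecutive values are i.i.d.

We let $d=d_n\to\infty$, which removes both difficulties. Table 1 summarizes the ranges we obtain. Most of them include the sparse regime $d!\gg n$, in which almost all patterns are never observed.

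| Statistic | Partition | Null approximation holds if | Sharpness |
|---|---|---|---|
| $\hat D_2$ | $\mathcal G^{\rm rev},\mathcal G^{\rm ref}$ | $n^2\kappa_d\to\infty$ | necessary and sufficient |
| $\hat D_2$ | $\mathcal G^{\rm sym}$ | $d!\le n^{2-\delta}$ | exponent 2 optimal |
| $\hat D_2$ | arbitrary | $d!\le n^{1-\delta}$ | exponent 1 optimal |
| trimmed | arbitrary | $n^2\kappa_d\to\infty$ | necessary for $\mathcal G^{\rm rev},\mathcal G^{\rm ref}$ |

*Table 1: Admissible pattern lengths under Assumptions 1–3 below.*

The closest limit theorems keep $d$ fixed. Besides BMR, see Weiß (2022), Schnurr, Silbernagel and Ruiz Marín (2024), and Silbernagel, Ruiz Marín and Schnurr (2026). Other recent reversibility tests use self-normalization for pairwise distributions (Zhang and Shao, 2026) or block randomization (Bhandari, 2026).

Our proofs borrow from three lines of work. The martingale method for degenerate $U$-statistics with varying kernels is that of Hall (1984). Khashimov (1993) and Fan and Li (1999) treat dependent data, and the loss of serial dependence from the limit variance is familiar from kernel smoothing. Poisson limits for long repeats over a fixed alphabet are due to Zubkov and Mikhailov (1974) and Mikhailov and Shoitov (2015). Coincidences between overlapping windows of a uniform permutation are bounded by Allen et al. (2020). The main additions here are covariance bounds uniform in $d$ under a mixing rate just above summability (Lemma 3), and a proof that ordinal coincidences in dependent data do not cluster (Lemmas 5 and 6).

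Section 2 states the results, Section 3 verifies the assumptions for standard models, and Section 4 discusses what remains open. The proofs are in the appendix.

### Notation

We write $N=d!$, $\kappa=\kappa_d$ and $p_*=\max_\pi p(\pi)$, so that $1/N\le\kappa\le p_*$. Vectors and matrices are bold. The unit vectors of $\mathbb R^{\mathcal S_d}$ are $\mathbf e_\pi$, and $\mathbf p=(p(\pi))_\pi$. The Euclidean, Frobenius, operator and $L^r(\mathbb P)$ norms are $|\cdot|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_r$. For $J\subset\mathbb Z$, let $\mathbf X_J=(X_t)_{t\in J}$. All limit statements also hold along subsequences of sample sizes.

## 2 Main Results

### 2.1 Test Statistic

Define the orthogonal projection
$$\mathbf Q(\pi,\rho)=\mathbf 1\{\pi=\rho\}-\sum_{G\in\mathcal G}|G|^{-1}\mathbf 1\{\pi,\rho\in G\}.$$
The asymmetry measure of BMR is $D_2=-|\mathbf{Qp}|^2$, which vanishes exactly under $\mathcal H_0$. With
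$$\hat{\mathbf p}=\frac1n\sum_{t=1}^n\mathbf e_{Y_t},\qquad S_n^d=\binom n2^{-1}\sum_{1\le s<t\le n}\mathbf 1\{Y_s=Y_t\},$$
their statistic is $\hat D_2=|\hat{\mathbf p}-\mathbf Q\hat{\mathbf p}|^2-S_n^d$. Since $|\hat{\mathbf p}|^2=S_n^d+(1-S_n^d)/n$,
$$n\hat D_2=1-S_n^d-n|\mathbf Q\hat{\mathbf p}|^2=1-S_n^d-\frac{V_n+2U_n}{n},\tag{1}$$
where, with $s,t$ ranging over $\{1,\dots,n\}$,
$$V_n=\sum_{|s-t|<d}\mathbf Q(Y_s,Y_t),\qquad U_n=\sum_{t-s\ge d}\mathbf Q(Y_s,Y_t).$$
We call $U_n$ the *trimmed statistic*. It compares disjoint windows only.

### 2.2 Limiting Distributions

Let
$$\Lambda_d=1-\kappa_d-|\mathbf Z|^2,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\sum_{k\in\mathbb Z}\operatorname{Cov}(\mathbf{Qe}_{Y_0},\mathbf{Qe}_{Y_k}).$$
This is the limit $\sum_i\lambda_i(W_i^2-1)+c$ of BMR. In their notation, $\sum_i\lambda_iW_i^2=-|\mathbf Z|^2$ and $c-\sum_i\lambda_i=1-\kappa_d$.

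**Remark 1.** For fixed $d$ and under $\mathcal H_0$, summable strong mixing coefficients suffice for $n\hat D_2\xrightarrow{\mathcal D}\Lambda_d$. This is immediate from (1) and the central limit theorem for bounded sequences with such coefficients (Ibragimov and Linnik, 1971, Theorem 18.5.4). BMR also require the joint law of two windows to be absolutely continuous with respect to the product law. That condition is not needed. It also fails for overlapping windows, which share a coordinate.

We study the error
$$\Delta_n=\sup_x\big|\mathbb P(n\hat D_2\le x)-\mathbb P(\Lambda_d\le x)\big|$$
when $d$ and $\mathcal G$ depend on $n$. Let $\beta_k$ be the total variation distance between the joint law of $((X_t)_{t\le0},(X_t)_{t\ge k})$ and the product of its two marginals.

**Assumption 1.** $\beta_k=O(k^{-a})$ for some $a>1$.

**Assumption 2.** $\sup_{|J|=k}\max_{\pi\in\mathcal S_k}\mathbb P(\Pi(\mathbf X_J)=\pi)=(k!)^{-1+o(1)}$ as $k\to\infty$.

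**Assumption 3.** $\kappa_{k+1}/\kappa_k\to0$ as $k\to\infty$.

The rate in Assumption 1 is the rate required by BMR, imposed here on the $\beta$-mixing instead of the $\alpha$-mixing coefficients. Assumption 2 allows pattern probabilities to differ by factors exponential in $k$. Assumption 3 says that a long coincidence between two independent copies rarely extends by one more step. Section 3 verifies all three for Gaussian ARMA processes and other models.

**Theorem 1 (under $\mathcal H_0$).** *Let Assumptions 1 and 2 hold, let $d=d_n\to\infty$, and let $\mathcal H_0$ hold for $\mathcal G=\mathcal G_n$. Fix $\delta>0$.*

*(i) Let $\mathcal G$ be $\mathcal G^{\rm rev}$, $\mathcal G^{\rm ref}$ or $\mathcal G^{\rm sym}$. If $d!\le n^{2-\delta}$, then $\Delta_n\to0$. If $d!\ge n^{2+\delta}$, then $\liminf\Delta_n\ge1/2$.*

*(ii) Let Assumption 3 hold too, and let $\mathcal G$ be $\mathcal G^{\rm rev}$ or $\mathcal G^{\rm ref}$. Then $\Delta_n\to0$ if and only if $n^2\kappa_d\to\infty$, and in that case*
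$$\frac{n\hat D_2-\frac12}{\sqrt{\kappa_d}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$
*If $n^2\kappa_d\to\lambda\in[0,\infty)$, then $n(n\hat D_2-\frac12)$ converges in law to the difference of two independent Poisson variables with mean $\lambda/2$.*

*(iii) Let Assumption 3 hold too. For arbitrary partitions, $\Delta_n\to0$ if $d!\le n^{1-\delta}$. There are partitions for which, even for i.i.d. data, $\Delta_n\not\to0$ whenever $n^{1+\delta}\le d!\le n^{2-\delta}$.*

The failure in (iii) is caused by $V_n$. The trimmed statistic reaches the full range for all partitions, under both hypotheses. Let
$$\sigma^2=\sum_{\pi,\rho}\mathbf Q(\pi,\rho)^2p(\pi)p(\rho).$$

**Theorem 2 (under $\mathcal H_0$ and $\mathcal H_1$).** *Let Assumptions 1–3 hold, $d\to\infty$ and $n^2\kappa_d\to\infty$. For arbitrary partitions $\mathcal G_n$,*
$$\frac{\sqrt2\,U_n}{n\sigma}=Z_n+(1+o_{\mathbb P}(1))\frac{n|D_2|}{\sqrt2\,\sigma},\qquad Z_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$

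### 2.3 Variance Estimation

The scales $\kappa_d$ and $\sigma^2$ depend only on the law of one window. They can be estimated without a bandwidth. Put $\hat\sigma^2=2n^{-2}\sum_{t-s\ge d}\mathbf Q(Y_s,Y_t)^2$.

**Theorem 3.** *Under the conditions of Theorem 2, $S_n^d/\kappa_d\to1$ and $\hat\sigma/\sigma\to1$ in probability.*

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. If $n|D_2|/(\sqrt2\sigma)\to h\in[0,\infty]$, the test that rejects when $\sqrt2U_n>z_\alpha n\hat\sigma$ has limiting rejection probability $\Phi(h-z_\alpha)$. For time reversal, the original statistic gives an omnibus test.

**Corollary 1.** *Let $d\to\infty$ with $d!\le n^{2-\delta}$, and reject reversibility when*
$$n\hat D_2(\mathcal G^{\rm rev})<\tfrac12-z_\alpha\sqrt{S_n^d}.$$
*Under Assumptions 1–3, the rejection probability tends to $\alpha$ if the process is reversible and to $1$ otherwise. If $d!=o(n)$, it tends to $1$ for every irreversible stationary ergodic process without ties, whether or not Assumptions 1–3 hold.*

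## 3 Examples

**Setting A (Gaussian processes).** The process is Gaussian. Its autocovariances satisfy $\sum_{j\ge1}j|\gamma(j)|<\infty$, and its spectral density is bounded away from zero.

**Setting B (autoregressions).** The process is a causal autoregression of finite order. Its i.i.d. innovations have a bounded, continuous, positive density, and $\mathbb Ee^{c|\varepsilon_0|}<\infty$ for some $c>0$.

**Setting C (Markov chains).** The process is a Markov chain on $[0,1]$ whose transition density is bounded and bounded away from zero. Symmetric transition densities give reversible examples.

**Proposition 1.** *In Settings A–C, Assumption 2 holds and $\kappa_{k+1}/\kappa_k=O(1/k)$.*

The coefficients $\beta_k$ decay geometrically for the ARMA processes in Settings A and B (Mokkadem, 1988), and in Setting C by Doeblin's condition. These models therefore satisfy all three assumptions. So do their strictly monotone transforms, including the subordinated Gaussian AR(1) and MA(1) processes simulated by BMR.

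## 4 Outlook and Discussion

Long patterns simplify the calibration of the test and let it detect every form of irreversibility. For reversal and reflection, the null approximation lasts exactly as long as $n^2\kappa_d$, which governs the number of coinciding pairs of windows, diverges.

The results are asymptotic, and we have not examined finite-sample accuracy. We do not know whether strong mixing can replace absolute regularity. Assumption 2 excludes processes in which some pattern has only exponentially small probability, as the monotone pattern does for a random walk. Long-range dependence is also left open.

# Appendix

Appendix A proves a central limit theorem for a class of kernels and a criterion for Assumptions 2 and 3. Appendix B deduces the results stated above.

## A Auxiliary Results

Except in Lemma 6, Assumptions 1 and 2 are in force and $d\to\infty$. We write $x\preceq y$ if $x\le N^{o(1)}y$. The $o(1)$ may depend on the process and on fixed exponents. It is uniform in $n$, kernels, time indices and intervals. In particular $C^d\preceq1$ for each constant $C$. The symbols $\mathbb P_0,\mathbb E_0$ refer to a continuous i.i.d. sequence, and $(Y_t')$ is an independent copy of $(Y_t)$.

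We use three standard facts.

**(F1) Decoupling.** If $\min J_{i+1}-\max J_i\ge g$ for all $i$, the law of $(\mathbf X_{J_1},\dots,\mathbf X_{J_k})$ is within total variation distance $k\beta_g$ of the product of its marginals. This follows by induction on $k$.

**(F2)** Let $\mathbf u,\mathbf v$ be centered random vectors determined by $(X_t)_{t\le0}$ and $(X_t)_{t\ge g}$, respectively. For $r>2$,
$$\|\mathbb E\mathbf{uv}^\top\|_F+|\mathbb E\langle\mathbf u,\mathbf v\rangle|\le4\beta_g^{1-2/r}\big\||\mathbf u|\big\|_r\big\||\mathbf v|\big\|_r .$$
Indeed, each term is at most the integral of $|\mathbf u||\mathbf v|$ against $|\mathbb P_{\mathbf u,\mathbf v}-\mathbb P_{\mathbf u}\otimes\mathbb P_{\mathbf v}|$. This measure has mass at most $2\beta_g$, and Hölder's inequality applies.

**(F3)** If $Z\ge0$, $\mathbb EZ\preceq u$, and $\|Z\|_r\preceq v$ for every fixed $r$, where $v\ge u$, then $\mathbb EZ^2\preceq uv(v/u)^\epsilon$ for every fixed $\epsilon>0$. This follows from $\mathbb EZ^2\le(\mathbb EZ)^{1-\vartheta}(\mathbb EZ^r)^{\vartheta}$ with $\vartheta=1/(r-1)$.

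**Lemma 1.** *(a) Fix $r$. If $\phi\ge0$ depends only on the relative order of at most $rd$ of the $X_t$, then $\mathbb E\phi\preceq\mathbb E_0\phi$. In particular $p_*\preceq1/N$.*

*(b) For $k\ge1$, $\mathbb P(Y_k\in\{Y_0,Y_0^{\rm rev},Y_0^{\rm ref}\})\preceq1/N$. For $k\ge0$, $\mathbb P(Y_k=(Y_0^{\rm rev})^{\rm ref})\preceq N^{-1/2}$.*

*Proof.* Part (a) follows from Assumption 2, because $\log((rd)!)=O(\log N)$.

By (a), it suffices to prove (b) under $\mathbb P_0$, where the case $k\ge d$ is clear. For $k<d$, let $w$ be the uniform rank vector of the $d+k$ observations. The sets $E=w(\{1,\dots,d\})$ and $F=w(\{k+1,\dots,k+d\})$ can be chosen in at most $16^d$ ways. They determine the increasing and decreasing bijections $\psi_\pm:E\to F$.

If $Y_k=Y_0$ or $Y_k=Y_0^{\rm ref}$, then $w(j+k)=\psi_\pm(w(j))$ for $j\le d$, with the respective sign. Hence $E$, $F$ and the first $k$ values determine $w$. Each event has probability at most $16^d/d!$.

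If $Y_k=(Y_0^{\rm rev})^{\rm ref}$, then $w(k+d+1-j)=\psi_-(w(j))$ for $j\le d$. The last $\lfloor d/2\rfloor$ values are determined by $E$, $F$ and the other values. The probability is at most $16^d/\lfloor d/2\rfloor!\preceq N^{-1/2}$.

If $Y_k=Y_0^{\rm rev}$, the same relation holds with $\psi_+$. For $k\le d-2$, this increasing map would exchange $w(k+1)$ and $w(d)$, which is impossible. For $k=d-1$, the first window prescribes the order of the last $d-1$ observations. This has probability $1/(d-1)!$. ∎

Call a symmetric matrix $\mathbf A$ indexed by $\mathcal S_d$ *admissible* if it is positive semidefinite, has diagonal entries in $[1/4,1]$, and has absolute row sums at most 2. Its entries are then bounded by 1. Both $\mathbf A$ and its entrywise absolute value $\mathbf A_+$ have operator norm at most 2. The identity, $\mathbf Q$ and the entrywise square $\mathbf Q\circ\mathbf Q$ are admissible, the last by Schur's product theorem.

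For admissible $\mathbf A$ and an integer interval $I$, define
$$\boldsymbol\xi_t=\mathbf A^{1/2}(\mathbf e_{Y_t}-\mathbf p),\qquad \mathbf B_I=\sum_{t\in I}\boldsymbol\xi_t,\qquad \bar U(I)=\sum_{s,t\in I,\ t-s\ge d}\langle\boldsymbol\xi_s,\boldsymbol\xi_t\rangle .$$
The entries of $\mathbf{Ap}$ are bounded by $2p_*$. Thus $\langle\boldsymbol\xi_s,\boldsymbol\xi_t\rangle=\bar{\mathbf A}(Y_s,Y_t)$ for a matrix satisfying
$$|\bar{\mathbf A}(\pi,\rho)-\mathbf A(\pi,\rho)|\le6p_* .\tag{2}$$

**Lemma 2.** *Let $|I|=L$, and let $\mathbf B_I'$ be an independent copy of $\mathbf B_I$. For fixed $r\in\mathbb N$,*
$$\big\||\mathbf B_I|^2\big\|_r\preceq L+L^2/N,\qquad \|\langle\mathbf B_I,\mathbf B_I'\rangle\|_r\preceq1+L^2/N .$$

*Proof.* We first show that, uniformly in $b:\mathcal S_d\to[0,\infty)$,
$$\Big\|\sum_{t\in I}b(Y_t)\Big\|_r\preceq\max b+\frac LN\sum_\pi b(\pi).\tag{3}$$
Expanding the $r$th power and using Lemma 1(a) reduces this to $\mathbb P_0$. Split $I$ into residue classes modulo $d$. Within a class, the $Y_t$ are independent and uniform. In the $r$th moment of the sum over one class, the terms with $j$ distinct indices contribute at most $C_r(L\sum b/N)^j(\max b)^{r-j}$. This proves (3).

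Let $\mathbf c=\sum_{t\in I}\mathbf e_{Y_t}$, with largest entry $c_*$. For every fixed $r'\ge r$ we have $\|c_*\|_r\le N^{1/r'}\max_\pi\|\mathbf c(\pi)\|_{r'}$. Since $r'$ is arbitrary, (3) gives $\|c_*\|_r\preceq1+L/N$. The first claim follows from
$$|\mathbf B_I|^2\le2|\mathbf c-L\mathbf p|^2\le2Lc_*+2L^2\kappa .$$
For the second, put $b=\mathbf A_+\mathbf c$, so that $\max b\le2c_*$ and $\sum b\le2L$. By (2), $|\langle\mathbf B_I,\mathbf B'_I\rangle|\le\sum_{t\in I}b(Y_t')+6L^2p_*$. Apply (3) conditionally on $(Y_t)$. ∎

Let $\mathbf M_k(\pi,\rho)=\mathbb P(Y_0=\pi,Y_k=\rho)$ and
$$\boldsymbol\Gamma_k=\mathbb E\boldsymbol\xi_0\boldsymbol\xi_k^\top=\mathbf A^{1/2}(\mathbf M_k-\mathbf{pp}^\top)\mathbf A^{1/2}.$$
Put
$$\boldsymbol\Sigma_L=L^{-1}\operatorname{Cov}(\mathbf B_{[1,L]}),\qquad \boldsymbol\Sigma^0=\sum_{|k|<d}\boldsymbol\Gamma_k,\qquad \boldsymbol\Sigma=\sum_{k\in\mathbb Z}\boldsymbol\Gamma_k,\qquad \tau=\|\boldsymbol\Sigma\|_F.$$
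For each $d$, Assumption 1 gives $\boldsymbol\Sigma_L\to\boldsymbol\Sigma$ as $L\to\infty$. For $\mathbf A=\mathbf Q$, this is the matrix of Section 2.2.

**Lemma 3.** *There is $\eta\in(0,1/2)$ such that $\mathbf R_I=\sum_{s,t\in I,\,t-s\ge d}\boldsymbol\Gamma_{t-s}$ satisfies*
$$\|\mathbf R_I\|_F+|\operatorname{tr}\mathbf R_I|\preceq|I|N^{-1/2-\eta}.\tag{4}$$
*Moreover,*
$$\|\boldsymbol\Sigma-\boldsymbol\Sigma^0\|_F+|\operatorname{tr}(\boldsymbol\Sigma-\boldsymbol\Sigma^0)|+\|\boldsymbol\Sigma\|_{\rm op}\preceq N^{-1/2-\eta},\tag{5}$$
$$\|\boldsymbol\Sigma_L\|_F\preceq N^{-1/2},\quad \|\boldsymbol\Sigma_L-\boldsymbol\Sigma\|_F\preceq\frac{L^{-1}+N^{-\eta}}{\sqrt N},\quad \|\boldsymbol\Sigma_L\|_{\rm op}\preceq\min\Big(N^{-1/2-\eta},\frac LN\Big).\tag{6}$$

*Proof.* For $k\ge d$, Lemma 1(a) shows that the entries of $\mathbf M_k$ are $\preceq N^{-2}$. The absolute entries of $\mathbf A$ sum to at most $2N$, so
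$$\|\mathbf M_k\|_F+\|\boldsymbol\Gamma_k\|_F+|\operatorname{tr}\boldsymbol\Gamma_k|\preceq1/N\qquad(k\ge d).\tag{7}$$

Choose $r$ with $a'=a(1-2/r)>1$. Put $K=\lceil N^{1/(1+a')}\rceil$ and $K_j=2^jK$. For large $d$ we have $K\ge2d$. Take $I=\{0,\dots,L-1\}$, and for $s<t$ let $u_j=\lfloor t/K_j\rfloor-\lfloor s/K_j\rfloor$. This sequence is nonincreasing and eventually zero.

At most $2KL$ pairs have $u_0\le1$. By (7), their contribution to the left side of (4) is $\preceq KL/N$.

Every other pair has a unique $j\ge0$ with $u_j\ge2$ and $u_{j+1}\le1$, and then $u_j\le3$. The pairs belonging to $j$ form at most $2L/K_j$ products $I'\times I''$ of intervals. The two intervals have length at most $K_j$ and distance greater than $K_j$. Each product contributes $\mathbb E\mathbf B_{I'}\mathbf B_{I''}^\top$ to $\mathbf R_I$. By (F2) with $g=K_j-d$ and Lemma 2, the Frobenius norm and absolute trace of this matrix are $\preceq K_j^{-a'}(K_j+K_j^2/N)$.

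The left side of (4) is therefore
$$\preceq\frac{KL}N+L\sum_{j\ge0}\Big(K_j^{-a'}+\frac{K_j^{1-a'}}N\Big)\preceq LN^{-a'/(1+a')}.$$
This proves (4) with $\eta=a'/(1+a')-1/2$.

For all $k$, the row and column sums of $\mathbf M_k$ are given by $\mathbf p$. Hence $\|\mathbf M_k\|_F\le\sqrt\kappa$ and $\|\mathbf M_k\|_{\rm op}\le p_*$. It follows that $\|\boldsymbol\Gamma_k\|_F\le4\sqrt\kappa$ and $\|\boldsymbol\Gamma_k\|_{\rm op}\le4p_*$, which gives $\|\boldsymbol\Sigma_L\|_{\rm op}\preceq L/N$. The other bounds follow from these estimates, (4), and the identity
$$\boldsymbol\Sigma_L=\sum_{|k|<d}(1-|k|/L)_+\boldsymbol\Gamma_k+L^{-1}(\mathbf R_I+\mathbf R_I^\top),$$
together with its limit as $L\to\infty$. ∎

**Lemma 4.** *For $|I|=L$ and fixed $\epsilon>0$, $\mathbb E\bar U(I)^2\preceq L^{3+\epsilon}/N$.*

*Proof.* Suppose first that $L\le N$. By (2), $\bar{\mathbf A}$ has bounded entries and absolute row sums $\preceq1$. Expand the square and apply Lemma 1(a) to each term $|\bar{\mathbf A}(Y_s,Y_t)\bar{\mathbf A}(Y_{s'},Y_{t'})|$.

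If one of $s',t'$ is at distance at least $d$ from both $s$ and $t$, its pattern is uniform and independent of the other three under $\mathbb P_0$. Averaging first over that pattern and then over $(Y_s,Y_t)$ shows that the term has mean $\preceq N^{-2}$. At most $(4d)^2L^2$ terms remain, each with mean $\preceq1/N$. The total is $\preceq L^4/N^2+L^2/N\le2L^3/N$.

If $L>N$, use $2|\bar U(I)|\le|\mathbf B_I|^2+CdL$. By (6), $\mathbb E|\mathbf B_I|^2\le L\sqrt N\|\boldsymbol\Sigma_L\|_F\preceq L$. Lemma 2 and (F3) give $\mathbb E|\mathbf B_I|^4\preceq L^{3+\epsilon}/N$. Finally, $d^2L^2\preceq L^3/N$. ∎

Let $\sigma_{\mathbf A}^2=\mathbb E\mathbf A(Y_0,Y_0')^2$. Admissibility gives $\kappa/16\le\sigma_{\mathbf A}^2\le2\kappa$. The next lemma shows that coincidences are asymptotically isolated.

**Lemma 5.** *Under Assumption 3, $\tau/\sigma_{\mathbf A}\to1$. If also $L\le N^{1/2-\epsilon}$ for a fixed $\epsilon>0$, then*
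$$\Omega_L=\sum_{(s,t)\ne(s',t')\in[1,L]^2}\mathbf A_+(Y_s,Y_t')\,\mathbf A_+(Y_{s'},Y_{t'}')$$
*satisfies $\mathbb E\Omega_L=o(L^2\kappa)$.*

*Proof.* Let $1\le k<d$. Given $Y_0$ and $Y_k$, the order of all $d+k$ observations is determined by how the first $k$ interleave with the last $k$. There are at most $\binom{2k}k\le4^k$ possibilities. The Cauchy–Schwarz inequality gives $\|\mathbf M_k\|_F^2\le4^k\kappa_{d+k}$. With $\omega_d=\sup_{j\ge d}\kappa_{j+1}/\kappa_j\to0$, we obtain
$$\sum_{k=1}^{d-1}\|\mathbf M_k\|_F\le\sqrt\kappa\sum_{k\ge1}(4\omega_d)^{k/2}=o(\sqrt\kappa).\tag{8}$$
Since $\|\boldsymbol\Gamma_k\|_F\le2(\|\mathbf M_k\|_F+\kappa)$, (5) and (8) yield $\|\boldsymbol\Sigma-\boldsymbol\Gamma_0\|_F=o(\sqrt\kappa)$. By (2), $\|\boldsymbol\Gamma_0\|_F=\|\bar{\mathbf A}(Y_0,Y_0')\|_2$ differs from $\sigma_{\mathbf A}$ by at most $6p_*=o(\sqrt\kappa)$. This proves the first claim.

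A term of $\Omega_L$ with $s'-s=k$ and $t'-t=l$ has mean
$$\operatorname{tr}(\mathbf M_k^\top\mathbf A_+\mathbf M_l\mathbf A_+)\le4\|\mathbf M_k\|_F\|\mathbf M_l\|_F .$$
As $\|\mathbf M_0\|_F=\sqrt\kappa$, we get $\mathbb E\Omega_L\le4L^2\big[(\sum_{|k|<L}\|\mathbf M_k\|_F)^2-\kappa\big]$. By (7) and (8), the inner sum is $(1+o(1))\sqrt\kappa$. ∎

**Proposition 2.** *Let $\mathbf A=\mathbf A_n$ be admissible. Suppose that either*

*(I) $N\le n^{2-\delta}$ for some $\delta>0$, and $\liminf N\tau^2>0$; or*

*(II) Assumption 3 holds and $n^2\kappa\to\infty$.*

*Then $\sqrt2\,\bar U([1,n])/(n\tau)\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

*Proof.* In case (II), Lemma 5 gives $\liminf N\tau^2>0$. Subsequences with $N\le n$ thus fall under (I), and we may assume $N>n$ in case (II). In both cases $N\le n^3$ eventually. Hence $N^{o(1)}=n^{o(1)}$ and $d=O(\log n)$. Terms of order $o_{\mathbb P}(n/\sqrt N)$ are negligible.

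Fix $\epsilon\in(0,1/8)$ with $a(1/2-2\epsilon)>1/2+\epsilon$, and put
$$\ell=\lfloor n^{1/2-\epsilon}\rfloor,\qquad q=\lfloor n^{1/2-2\epsilon}\rfloor,\qquad m=\lfloor n/(\ell+q)\rfloor .$$
Divide $[1,n]$ into consecutive intervals $I_1,\dots,I_{2m}$. The odd ones have length $\ell$. The even ones have length $q$, except that the last absorbs the remainder and has length at most $3\ell$. The even intervals have total length $O(n^{1-\epsilon})$, and $\ell^{2+\epsilon}\le n^{1-\epsilon}$. Since $m\beta_{q-d}\to0$, (F1) allows us to treat groups of intervals as independent whenever they are separated by an omitted interval.

We have
$$\bar U([1,n])=\sum_{i=1}^{2m-1}\bar U(I_i\cup I_{i+1})-\sum_{i=2}^{2m-1}\bar U(I_i)+\sum_{j-i\ge2}\langle\mathbf B_{I_i},\mathbf B_{I_j}\rangle .\tag{9}$$

*Step 1: the first two sums are negligible.* Split each according to $i$ modulo 3, and decouple each part separately. Since $\mathbb E\bar U(I)=\operatorname{tr}\mathbf R_I$, each part has absolute mean $\preceq nN^{-1/2-\eta}$. By Lemma 4, its decoupled variance is $\preceq m\ell^{3+\epsilon}/N\le n^{2-\epsilon}/N$.

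*Step 2: terms of the third sum with an even index are negligible.* Assign each such pair $(i,j)$ to a residue modulo 3 that differs from those of $i$ and $j$. Omitting the intervals of one residue leaves groups of at most two adjacent intervals, which we decouple. For a pair assigned to that residue, $I_i$ and $I_j$ lie in different groups. Terms from different pairs of groups are orthogonal, and each pair of groups carries at most four terms. The decoupled second moment is therefore at most
$$4\sum_{(i,j)}|I_i||I_j|\,\|\boldsymbol\Sigma_{|I_i|}\|_F\|\boldsymbol\Sigma_{|I_j|}\|_F\preceq n^{2-\epsilon}/N .$$

*Step 3: conditional variance of the main term.* Decouple the odd intervals. What remains of (9) is $\sum_{j\le m}E_j$, where
$$E_j=\sum_{i<j}H_{ij},\qquad H_{ij}=\langle\mathbf B_i,\mathbf B_j\rangle,$$
and the $\mathbf B_i$ are i.i.d. copies of $\mathbf B_{[1,\ell]}$ with covariance $\mathbf C=\ell\boldsymbol\Sigma_\ell$. The $E_j$ are martingale differences. By (6), their total variance is
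$$v_n^2=\binom m2\|\mathbf C\|_F^2\sim n^2\tau^2/2 .$$
By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), it suffices to prove the Lindeberg condition and that the sum of conditional variances is $(1+o_{\mathbb P}(1))v_n^2$.

Let $W=\mathbf B_1^\top\mathbf C\mathbf B_1$. Then $\mathbb EW=\|\mathbf C\|_F^2\preceq\ell^2/N$. By (6) and Lemma 2,
$$\|W\|_r\preceq\ell\min(1,\ell/N)(\ell+\ell^2/N)\le2\ell^3/N .$$
Thus (F3) gives
$$m^3\mathbb EW^2\preceq m^3\ell^{5+\epsilon}/N^2\le n^{4-\epsilon}/N^2,\qquad\text{so}\qquad m^3\mathbb EW^2=o(v_n^4).\tag{10}$$
The sum of conditional variances equals
$$\sum_i(m-i)\mathbf B_i^\top\mathbf C\mathbf B_i+2\sum_{i<j}(m-j)\mathbf B_i^\top\mathbf C\mathbf B_j .$$
It has mean $v_n^2$ and variance at most $m^3\mathbb EW^2+2m^4\operatorname{tr}\mathbf C^4$. This is $o(v_n^4)$, by (10) and because $\|\mathbf C\|_{\rm op}=o(\|\mathbf C\|_F)$ by (6).

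*Step 4: the Lindeberg condition.* Write $H=H_{12}$. We claim that there is $b_n=o(v_n)$ with
$$m^2\,\mathbb EH^2\mathbf 1\{|H|>b_n\}=o(v_n^2).\tag{11}$$
In case (I), Lemma 2 gives $\|H\|_r\preceq v_nn^{-\epsilon'}$ with $\epsilon'=\min(\delta/2,2\epsilon)$. For $b_n=v_nn^{-\epsilon'/2}$, the left side of (11) is $\preceq v_n^2n^{2-r\epsilon'/2}$. A large $r$ proves the claim.

In case (II), $v_n\to\infty$ and we take $b_n=3$. Since $N>n$, we have $\ell\le N^{1/2-\epsilon}$ and $\ell^2p_*\to0$. By (2), eventually $|H|\le T+1$, where $T=\sum_{s,t\le\ell}\mathbf A_+(Y_s,Y_t')$. If $|H|>3$, then $T>2$, and so
$$H^2\le\tfrac94T^2\le\tfrac92(T^2-T)\le\tfrac92\Omega_\ell .$$
Lemma 5 now gives (11).

Let $H_{ij}'$ be $H_{ij}\mathbf 1\{|H_{ij}|\le b_n\}$ minus its conditional mean given $\mathbf B_j$. Put $E_j'=\sum_{i<j}H_{ij}'$ and $E_j''=E_j-E_j'$. Given $\mathbf B_j$, both are sums of centered i.i.d. variables. Hence (11) gives $\sum_j\mathbb E(E_j'')^2=o(v_n^2)$, and (10) gives
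$$\sum_j\mathbb E(E_j')^4\le4m^2b_n^2\,\mathbb EH^2+3m^3\mathbb EW^2=o(v_n^4).$$
For every $x>0$,
$$E_j^2\mathbf 1\{|E_j|>2xv_n\}\le4(E_j')^4/(xv_n)^2+4(E_j'')^2 .$$
The Lindeberg condition follows. ∎

The last lemma uses neither Assumption 1 nor Assumption 2. For $\mathbf x\in\mathbb R^k$, let $\mathbf x_{-i}\in\mathbb R^{k-1}$ be obtained by deleting the $i$th coordinate. Let $f_k$ denote the density of $(X_1,\dots,X_k)$.

**Lemma 6.** *Fix $u>0$ and put $\mu(\mathbf x)=k^{-1}\sum_i|x_i|^u$. Suppose that for some $C\ge e$, all $k$ and all $|J|=k$,*
$$\mathbf X_J\text{ has a density bounded by }C^k,\qquad \mathbb E\exp(k\mu(\mathbf X_J)/C)\le C^k.\tag{12}$$
*Then Assumption 2 holds. Suppose further that for every $R$ there is $K$ such that, for all large $k$ and all $\mathbf x$ with $\mu(\mathbf x)\le R$,*
$$f_k(\mathbf x)\le Kf_{k-1}(\mathbf x_{-i})\quad\text{for all but at most }k/10\text{ indices }i.\tag{13}$$
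*Then $\kappa_k/\kappa_{k-1}=O(1/k)$.*

*Proof.* The set $\{\mu\le R\}$ is invariant under permutations of the coordinates and has volume at most $(e\int e^{-|x|^u/R}dx)^k$. Thus (12) gives
$$\mathbb P(\mu(\mathbf X_J)>R)\le(Ce^{-R/C})^k,\qquad \mathbb P(\Pi(\mathbf X_J)=\pi,\ \mu(\mathbf X_J)\le R)\le\frac{(C_1R^{1/u})^k}{k!}.$$
Taking $R=C\log(Ck)$ proves Assumption 2.

Let $\mathbf X,\mathbf X'$ be independent with density $f_k$. Splitting according to the value of $\max(\mu(\mathbf X),\mu(\mathbf X'))$, we see that the probability that their patterns coincide and this maximum exceeds an integer $R$ is at most
$$\frac2{k!}\sum_{j\ge R}\big(CC_1e^{-j/C}(j+1)^{1/u}\big)^k .$$
Fix $R$ so that this is at most $1/(2\,k!)\le\kappa_k/2$ for all $k$. Then
$$\mathcal C=\{(\mathbf x,\mathbf x'):\Pi(\mathbf x)=\Pi(\mathbf x'),\ \mu(\mathbf x)\le R,\ \mu(\mathbf x')\le R\}$$
has probability at least $\kappa_k/2$.

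Let $M=(10R)^{1/u}$ and $(\mathbf x,\mathbf x')\in\mathcal C$. At least $0.8k$ of the points $(x_i,x_i')$ lie in $[-M,M]^2$. Because the patterns coincide, these points form a chain that increases in both coordinates. Its total $\ell^1$-length is at most $4M$, so at most $k/10$ of its steps are longer than $40M/k$.

Call $i$ *good* if some other point $(x_j,x_j')$ is within $40M/k$ of $(x_i,x_i')$ in both coordinates, and the inequality in (13) holds at $i$ for both $\mathbf x$ and $\mathbf x'$. For large $k$, at least $0.8k-1-0.1k-0.2k\ge k/3$ indices are good.

If $i$ is good, then $\Pi(\mathbf x_{-i})=\Pi(\mathbf x_{-i}')$, and the other coordinates confine $(x_i,x_i')$ to a set of area at most $k(80M/k)^2$. Applying (13) and integrating over $(x_i,x_i')$ first, we find
$$\mathbb P(\mathcal C,\ i\text{ good})\le K^2(80M)^2\kappa_{k-1}/k .$$
Summing over $i$ gives $k\kappa_k/6\le K^2(80M)^2\kappa_{k-1}$. ∎

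## B Proofs

### Proof of Theorem 1

Take $\mathbf A=\mathbf Q$. Under $\mathcal H_0$ we have $\boldsymbol\xi_t=\mathbf{Qe}_{Y_t}$, $U_n=\bar U([1,n])$, and $\operatorname{tr}\boldsymbol\Sigma^0=\sum_{|k|<d}\mathbb E\mathbf Q(Y_0,Y_k)$.

*A reduction.* Suppose that Proposition 2 applies and that
$$V_n=n\operatorname{tr}\boldsymbol\Sigma^0+o_{\mathbb P}(n/\sqrt N).\tag{14}$$
Lemma 1(b) gives $\mathbb ES_n^d\preceq1/N$. By (1) and (5),
$$\frac{n\hat D_2-1+\operatorname{tr}\boldsymbol\Sigma}{\sqrt2\,\tau}\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{15}$$
The variable $|\mathbf Z|^2$ is a weighted sum of independent $\chi_1^2$ variables, with mean $\operatorname{tr}\boldsymbol\Sigma$ and variance $2\tau^2$. Its largest weight is $o(\tau)$ by (5), and $\kappa=o(\tau)$. By Lyapunov's theorem, (15) also holds with $\Lambda_d$ in place of $n\hat D_2$. Since the common limit is continuous, $\Delta_n\to0$.

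Note that $|\mathbb EV_n-n\operatorname{tr}\boldsymbol\Sigma^0|\le d^2$. When $N\le n^{2-\delta}$, it therefore suffices to prove (14) with centering $\mathbb EV_n$.

*Convergence for $\mathcal G^{\rm rev}$ and $\mathcal G^{\rm ref}$.* Here $\mathbf Q(\pi,\pi)=1/2$, and Lemma 1(b) gives
$$\mathbb E|V_n-n/2|\preceq n/N,\qquad |\operatorname{tr}\boldsymbol\Sigma^0-1/2|\preceq1/N .\tag{16}$$
This proves (14). By (5), $\operatorname{tr}\boldsymbol\Sigma=1/2+o(N^{-1/2})$. Since $\sqrt N\tau\ge\operatorname{tr}\boldsymbol\Sigma$, case (I) of Proposition 2 gives the convergence in (i). Case (II) gives the convergence in (ii). There $2\tau^2\sim2\sigma^2=\kappa$ by Lemma 5, so (15) is the stated normal limit.

*Convergence for $\mathcal G^{\rm sym}$.* An orbit has four elements unless $\pi=(\pi^{\rm rev})^{\rm ref}$. Write $V_n=3n/4+\sum_{t\le n}\zeta_t$, where
$$\zeta_t=\mathbf Q(Y_t,Y_t)-\tfrac34+2\sum_{1\le k<d,\ t+k\le n}\mathbf Q(Y_t,Y_{t+k}).$$
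Then $|\zeta_t|\le2d$, and $\zeta_t$ depends on the order of $2d-1$ consecutive observations. Lemma 1(b) gives $\mathbb P_0(\zeta_t\ne0)\preceq N^{-1/2}$. Lemma 1 and (5) also give $\operatorname{tr}\boldsymbol\Sigma\to3/4$, so case (I) applies.

By Lemma 1(a), $\mathbb E|\zeta_s\zeta_t|\preceq N^{-1/2}$ for all $s,t$, and $\mathbb E|\zeta_s\zeta_t|\preceq1/N$ if $|s-t|\ge2d$. Cut $[1,n]$ into intervals of length $\ell$, with $\ell$ as in Proposition 2 and the last possibly shorter. Decouple the odd and the even intervals separately, at total variation cost $O(n\beta_{\ell-2d}/\ell)\to0$. Each decoupled sum has variance $\preceq nN^{-1/2}+n\ell/N$, which is $o(n^2/N)$ when $N\le n^{2-\delta}$. This proves (14).

*Convergence for arbitrary partitions.* The variable $V_n$ is a sum of $n$ terms bounded by $2d$, each depending on $2d-1$ consecutive observations. Since $\sum\beta_k<\infty$, we have $\operatorname{Var}V_n=O(nd^3)$. If $N\le n^{1-\delta}$, this is $o(n^2/N)$. Thus (14) holds and case (II) applies.

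*Failure in (i).* Let $N\ge n^{2+\delta}$. By Lemma 1, the probability that two distinct windows have patterns in the same class, or that some $Y_t=(Y_t^{\rm rev})^{\rm ref}$, is $\preceq n^2/N+nN^{-1/2}$. It therefore tends to zero. Outside this event, (1) shows that $n\hat D_2$ equals $1/2$ for the pair partitions and $1/4$ for $\mathcal G^{\rm sym}$.

The law of $\Lambda_d$ is continuous for large $d$, because $\operatorname{tr}\boldsymbol\Sigma$ has a positive limit. A law with an atom of mass $x$ is at Kolmogorov distance at least $x/2$ from any continuous law. Hence $\liminf\Delta_n\ge1/2$.

*The threshold in (ii).* Let $n^2\kappa\to\lambda<\infty$, and let $\pi^*$ be the partner of $\pi$ in its class. Let $\nu^+$ and $\nu^-$ count the pairs $s<t$ with $Y_t=Y_s$ and $Y_t=Y_s^*$, respectively. By (1),
$$n\big(n\hat D_2-\tfrac12\big)=\nu^--\nu^+-\frac{2\nu^+}{n-1}.\tag{17}$$
We show that $\nu^+$ and $\nu^-$ converge jointly to independent Poisson variables with mean $\lambda/2$. Along subsequences with $N>n^3$, Lemma 1 gives $\lambda=0$ and $\mathbb E\nu^\pm\to0$. Since $N\ge1/\kappa$, we may assume $cn^2\le N\le n^3$ for some $c>0$.

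Use the intervals from Proposition 2. Only $O(n^{2-\epsilon})$ pairs fail to lie in two distinct odd intervals. By Lemma 1(b), their expected contribution to $\nu^\pm$ tends to zero. Decouple the odd intervals. The remaining indicators are indexed by $(s,t,\pm)$. Each has mean $\kappa$ under $\mathcal H_0$, and there are $(1+o(1))n^2/2$ of each sign.

Call two indicators neighbors if they share an interval. Each indicator is independent of the family of its non-neighbors. By Theorem 2 of Arratia, Goldstein and Gordon (1989), the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums the products of the means over ordered pairs of neighbors, including equal ones, and $b_2$ sums the means of the products over ordered pairs of distinct neighbors.

There are $O(n^3\ell)$ pairs of neighbors. If two indicators share exactly one interval, conditioning on it bounds the mean of their product by $p_*^2$. So $b_1$ and this part of $b_2$ are $\preceq n^3\ell/N^2=O(\ell/n)$, and tend to zero. The two indicators with the same $(s,t)$ have product zero. Hence the pairs that share both intervals contribute at most $4m^2\mathbb E\Omega_\ell=o(n^2\kappa)$, by Lemma 5.

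This proves the Poisson convergence, and (17) gives the stated limit. The same argument shows that $2U_n=\nu^+-\nu^-$ with probability tending to one, so the trimmed statistic has no normal limit here either. Also $\mathbb P(\nu^+=\nu^-=0)\to e^{-\lambda}$, so $\liminf\Delta_n\ge e^{-\lambda}/2$. If $n^2\kappa\not\to\infty$, this applies along a subsequence, which proves necessity.

*Failure in (iii).* Let the data be i.i.d. and $d\ge4$. Put all patterns with $\pi_1<\pi_2$ into one class. Pair each remaining pattern with the one obtained by exchanging its last two entries.

For $k\ge1$, we have $|\mathbf Q(Y_0,Y_k)|\le2/N$ unless the first $d-2$ entries of the two windows have the same pattern. Lemma 1(b), applied with length $d-2$, gives $\mathbb E|\mathbf Q(Y_0,Y_k)|\preceq1/N$. For $N\ge n^{1+\delta}$, it follows that
$$V_n=n-\tfrac12\#\{t\le n:X_t>X_{t+1}\}+o_{\mathbb P}(\sqrt n).$$
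The count is a sum of 1-dependent indicators. It is asymptotically normal with mean $n/2$ and variance $n/12$. For $N\le n^{2-\delta}$, Proposition 2 gives $U_n=O_{\mathbb P}(n/\sqrt N)=o_{\mathbb P}(\sqrt n)$. Thus $\sqrt n(n\hat D_2-\frac14)\xrightarrow{\mathcal D}\mathcal N(0,\frac1{48})$. In contrast, $\operatorname{Var}\Lambda_d=2\tau^2=o(1/n)$. Therefore $\Delta_n\not\to0$. ∎

### Proof of Theorems 2 and 3

For admissible $\mathbf A$, put $U_n(\mathbf A)=\sum_{t-s\ge d}\mathbf A(Y_s,Y_t)$, $\mathbf g=\mathbf A^{1/2}\mathbf p$ and $\theta=|\mathbf g|^2$. Then
$$U_n(\mathbf A)=\binom{n-d+1}2\theta+\sum_{t=1}^nn_t\langle\mathbf g,\boldsymbol\xi_t\rangle+\bar U([1,n]),$$
where $n_t=\#\{s\le n:|s-t|\ge d\}\in[n-2d,n]$. Since $|\langle\mathbf g,\boldsymbol\xi_t\rangle|\le4p_*$, replacing $n_t$ by $n$ changes the middle term by at most $8ndp_*=o(n\sqrt\kappa)$. After this replacement, (6) bounds its variance by
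$$n^3\theta\|\boldsymbol\Sigma_n\|_{\rm op}=o(n^2\theta\cdot n\sqrt\kappa).$$
The middle term is therefore $o_{\mathbb P}(n^2\theta+n\sqrt\kappa)$. Proposition 2 and Lemma 5 yield
$$U_n(\mathbf A)=(1+o_{\mathbb P}(1))\frac{n^2\theta}2+\frac{n\sigma_{\mathbf A}}{\sqrt2}Z_n,\qquad Z_n\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{18}$$
For $\mathbf A=\mathbf Q$ we have $\theta=|D_2|$ and $\sigma_{\mathbf A}=\sigma$, which proves Theorem 2.

For $\mathbf A=\mathbf Q\circ\mathbf Q$ we have $\theta=\sigma^2\ge\kappa/4$, and for the identity matrix $\theta=\kappa$. In both cases the last term of (18) is $O_{\mathbb P}(n\sqrt\kappa)=o_{\mathbb P}(n^2\theta)$. Finally, by Lemma 1(b), the expected number of overlapping pairs counted by $S_n^d$ is $\preceq n/N$, which is $o(n^2\kappa)$. This proves Theorem 3. ∎

### Proof of Corollary 1

A reversible process satisfies $\mathcal H_0$ for every $d$, and $n^2\kappa\ge n^\delta$. The level statement follows from Theorems 1(ii) and 3.

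Let the process be ergodic with marginal distribution function $F$. Almost surely,
$$F(X_t)=\lim_{M\to\infty}\frac1{2M}\#\{s:|s-t|\le M,\ X_s\le X_t\},\qquad X_t=F^{-1}(F(X_t)).$$
Hence $F$ and the pattern laws of all lengths determine the law of the process. The reversed process is ergodic with the same $F$. So if the process is irreversible, there are $k$ and $\rho\in\mathcal S_k$ such that the probability of $\rho$ minus that of $\rho^{\rm rev}$ equals some $c\ne0$.

For $d\ge k$, set
$$\mathbf f(\pi)=\mathbf 1\{\Pi(\pi_1,\dots,\pi_k)=\rho\}-\mathbf 1\{\Pi(\pi_d,\dots,\pi_{d-k+1})=\rho\}.$$
This function changes sign under reversal, so $\mathbf{Qf}=\mathbf f$. Also $|\mathbf f|^2\le N$ and $\langle\mathbf f,\mathbf p\rangle=c$. By stationarity and the ergodic theorem, $\langle\mathbf f,\hat{\mathbf p}\rangle\to c$ in probability. The Cauchy–Schwarz inequality gives
$$|D_2|\ge c^2/N,\qquad |\mathbf Q\hat{\mathbf p}|^2\ge(c^2+o_{\mathbb P}(1))/N .$$
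If $N=o(n)$, then (1) shows that $n\hat D_2\to-\infty$ in probability, while $S_n^d\le1$. This proves the last assertion.

Under Assumptions 1–3 and $N\le n^{2-\delta}$, we have $n|D_2|/\sqrt\kappa\ge nN^{-1/2-o(1)}\to\infty$. By (18), $U_n/(n\sqrt\kappa)\to\infty$ in probability. The first bound in (16) does not use $\mathcal H_0$, so (1) gives $\frac12-n\hat D_2=2U_n/n+o_{\mathbb P}(\sqrt\kappa)$. Theorem 3 completes the proof. ∎

### Proof of Proposition 1

We verify (12) and (13) and apply Lemma 6.

*Setting A.* We may center the process. The eigenvalues of all covariance matrices of the vectors $\mathbf X_J$ lie in a fixed compact subset of $(0,\infty)$. This gives (12) with $u=2$.

Let $\mathbf T_k$ be the covariance matrix of $(X_1,\dots,X_k)$. Put $\mathbf w=\mathbf T_k^{-1}\mathbf x$ and $\mathbf y^{(i)}=\mathbf x_{-i}-\mathbf T_{k-1}\mathbf w_{-i}$. Indexing the coordinates by $s\ne i$, we have
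$$y_s^{(i)}=\gamma(|s-i|)w_i+\sum_{t:\ i\text{ strictly between }s\text{ and }t}\big(\gamma(|s-t|)-\gamma(|s-t|-1)\big)w_t .$$
Therefore
$$\sum_{i\ne s}|y_s^{(i)}|\le h_s:=\sum_{t\ne s}b(|s-t|)|w_t|,\qquad b(j)=j\big(|\gamma(j)|+|\gamma(j-1)|\big).$$
As $b$ is summable, Young's inequality gives $|\mathbf h|\le C|\mathbf w|\le C'|\mathbf x|$. Direct substitution shows that
$$2\log\frac{f_k(\mathbf x)}{f_{k-1}(\mathbf x_{-i})}=\log\frac{\det\mathbf T_{k-1}}{2\pi\det\mathbf T_k}-w_ix_i+\langle\mathbf w_{-i},\mathbf y^{(i)}\rangle+\langle\mathbf y^{(i)},\mathbf T_{k-1}^{-1}\mathbf y^{(i)}\rangle .$$
The ratio of determinants equals $(\mathbf T_k^{-1})_{kk}$, which is bounded. Summed over $i$, the absolute values of the other three terms are at most $|\mathbf w||\mathbf x|$, $|\mathbf w||\mathbf h|$ and $C|\mathbf h|^2$. The positive parts of the left side thus sum to $O(k+|\mathbf x|^2)$. Markov's inequality over $i$ gives (13).

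*Setting B.* Let $\varphi$ be the innovation density. Given the past, $X_t$ has a density bounded by $\sup\varphi$, which gives the first part of (12).

Write $X_t=\sum_{j\ge0}b_j\varepsilon_{t-j}$ and $b=\sum_j|b_j|<\infty$. Then $\sum_{t\in J}|X_t|\le b\sum_s\omega_s|\varepsilon_s|$, with $0\le\omega_s\le1$ and $\sum_s\omega_s=k$. Independence and Jensen's inequality give
$$\mathbb E\exp\Big(\frac cb\sum_{t\in J}|X_t|\Big)\le\big(\mathbb Ee^{c|\varepsilon_0|}\big)^k .$$
So (12) holds with $u=1$.

Let $v$ be the order of the autoregression. For $v<i\le k-v$, the Markov factorization shows that $f_k(\mathbf x)=\Psi(x_{i-v},\dots,x_{i+v})f_{k-1}(\mathbf x_{-i})$ for a fixed continuous function $\Psi$. If $\mu(\mathbf x)\le R$, at most $(2v+1)Rk/M$ indices $i$ have an argument of $\Psi$ outside $[-M,M]$. Choose $M=20(2v+1)R$, and let $K$ be the maximum of $\Psi$ on that cube. Then (13) holds for $k\ge40v$.

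*Setting C.* Suppose that the transition density, and hence the stationary density, lies between $c$ and $C$. Then (12) is immediate. The inequality in (13) holds for all $1<i<k$ with $K=C^2/c$. ∎
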